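# Thin Supports for Sums of Squares Relaxations of Polynomial Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima proved that sums of squares relaxations of a polynomial SDP (semidefinite program) over the unit ball of $\mathbb R^n$ converge when their monomial bases eventually contain every monomial. We determine how thin a fixed set of monomials can be if convergence is to survive. Its size is measured by the number of its members of degree at most $N$, with $n$ fixed. For $n\ge2$, one set of size $O(N^{n/2})$ serves all feasible problems, and this order is optimal. For problems of degree at most a fixed $d\ge2$, size $O(N/\log N)$ suffices in every dimension. More precisely, if $\phi(N)/\sqrt N$ is nondecreasing and $\phi(N)/N$ is nonincreasing, then size $O(\phi(N))$ is attainable if and only if $\int_1^\infty\phi(N)N^{-2}dN=\infty$. For $n=1$, this criterion also holds without a degree bound. The constructions guarantee convergence but not a rate.

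**Key words.** Polynomial Matrix Inequality, Sums of Squares Relaxation, Positivstellensatz, Lagrangian Dual, Moment Problem, Müntz Theorem, Additive Basis.

## 1 Introduction

Given a polynomial $a(x)$ and an $m\times m$ symmetric polynomial matrix $A(x)$ in $x\in\mathbb R^n$, consider the polynomial SDP

$$P_0:\quad\text{minimize } a(x)\ \text{ subject to }\ A(x)\succeq O,\quad x\in B=\{x:x^Tx\le1\}.$$

An SOS (sum of squares) relaxation certifies a lower bound $\eta$ for $P_0$ by an identity

$$a-\eta=\sigma_0+\sigma_1(1-x^Tx)+W\bullet A,\tag{1}$$

where $\sigma_0$, $\sigma_1$ and the matrix $W$ are sums of squares. Kojima [10] lets the user choose the *supports*, that is, the exponents allowed in the polynomials being squared. His convergence theorem [10, Theorem 4.3] assumes that the supports for $\sigma_0$ and $\sigma_1$ exhaust $\mathbb Z^n_+$, and that those for $W$ eventually cover the semigroup generated by the exponents of $A$.

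We ask how far these assumptions can be weakened. Suppose that all supports must lie in one set $\mathcal G\subset\mathbb Z_+^n$, chosen before the problem is known. Let $\mathcal G_N$ be its part of degree at most $N$. For $\mathcal G=\mathbb Z^n_+$, the cardinality $\#\mathcal G_N$ has order $N^n$. Theorem 5.3 gives the following answers for fixed $n$.

- If $n\ge2$ and the relaxations must converge for all feasible problems, the least possible order of $\#\mathcal G_N$ is $N^{n/2}$.
- If $n=1$, or if the data have degree at most a fixed $d\ge2$, the attainable orders of growth are exactly those satisfying Müntz's divergence condition, among the regular functions described in the abstract. Thus $N/\log N$ and $N/(\log N\log\log N)$ are attainable, while $N/(\log N)^{1+\epsilon}$ is not.

Three lines of earlier work are related. The first is Putinar's theorem [14], together with its matrix versions [10, 16] and their degree bounds [9]. These allow all monomials up to a given degree.

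The second exploits sparsity. Correlative sparsity [11, 13] uses all monomials in groups of variables determined by the data. Term sparsity [20] splits the monomial basis into blocks, again according to the data. Roebers, Vera and Zuluaga [15] restrict the form of the multipliers after a polynomial substitution. Averkov and Scheiderer [1] obtain certificates with small blocks for univariate polynomials with few terms. To our knowledge, it was not known that any fixed support of density zero works for all problems, even for $n=m=1$.

The third concerns lacunary approximation and moments. It includes Müntz's theorem and its multivariate versions [3, 12], the sparse Positivstellensätze that di Dio [7] derives from Karlin's work, and the Hankel completions of Choi and Jafari [5]. There the gaps are prescribed in the polynomial or in the moment sequence, whereas ours are in the polynomials being squared. Approximation alone does not settle our question, because (1) is an exact identity. Example 2.1 shows that deleting the single monomial $x^2$ already destroys convergence.

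Our main tool is Lemma 4.2. When a bounded Hankel matrix is positive semidefinite on the union of two arithmetic progressions with coprime steps, we subtract the moments of a genuine measure from it. The remainder is, up to a very small error, a contracted copy of a sequence of the same kind. Repeating this over many scales contracts the remainder to the origin, provided that a Müntz series diverges.

Section 2 fixes notation. Section 3 proves a lower bound through the Lagrangian dual. Section 4 turns to the primal side and proves a moment theorem for thin principal submatrices. Section 5 constructs the supports and derives the thresholds.

## 2 Supports of sums of squares

### 2.1 Symbols and notation

We write $|\alpha|=\alpha_1+\dots+\alpha_n$, and $e_1,\dots,e_n$ for the unit vectors. For $\mathcal G\subset\mathbb Z^n_+$, let $\mathcal G_N=\{\alpha\in\mathcal G:|\alpha|\le N\}$, and let $\mathbb R[\mathcal G]$ be the linear span of $x^\alpha$ $(\alpha\in\mathcal G)$. We call $\mathcal G$ *closed under doubling* if $2\alpha\in\mathcal G$ whenever $\alpha\in\mathcal G$. Measures are finite and nonnegative unless called signed. We put $I=[-2,2]$.

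Let $\Sigma^m(\mathcal G)$ be the set of finite sums of matrices $qq^T$ with $q\in\mathbb R[\mathcal G]^m$. Write $W\bullet A=\operatorname{Trace}(WA)$, and define

$$Q(\mathcal G)=\{\sigma_0+\sigma_1(1-x^Tx)+W\bullet A:\ \sigma_0,\sigma_1\in\Sigma^1(\mathcal G),\ W\in\Sigma^m(\mathcal G)\}.$$

Let $C$ be the feasible region of $P_0$, always assumed nonempty, and let $\zeta^*$ be the optimal value. The SOS relaxation and the generalized Lagrangian dual of [10] have the values

$$\eta_N(\mathcal G)=\sup\{\eta:a-\eta\in Q(\mathcal G_N)\},\qquad \lambda_N(\mathcal G)=\sup_{W\in\Sigma^m(\mathcal G_N)}\ \min_{x\in B}\,(a-W\bullet A).$$

They satisfy $\eta_N(\mathcal G)\le\lambda_N(\mathcal G)\le\zeta^*$. The first is the value of an SDP with blocks of orders $\#\mathcal G_N$, $\#\mathcal G_N$ and $m\,\#\mathcal G_N$.

### 2.2 Universal supports

We call $\mathcal G$ *universal* if $\eta_N(\mathcal G)\to\zeta^*$ for every $m$ and every problem $P_0$ in $n$ variables. We call it *$d$-universal* if this holds whenever $a$ and $A$ have degree at most $d$.

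**Example 2.1.** Let $n=1$ and $\mathcal G=\mathbb Z_+\setminus\{2\}$. Then $\mathcal G+\mathcal G=\mathbb Z_+$, and $\mathbb R[\mathcal G]$ is dense in the continuous functions on $[-1,1]$. Take $A=0$ and $a=(x^2-1/2)^2$. Let $\ell(f)$ be the sum of the coefficients of $1$ and $x^2$ in $f$. For $q=\sum q_kx^k\in\mathbb R[\mathcal G]$,

$$\ell(q^2)=q_0^2+q_1^2,\qquad \ell((1-x^2)q^2)=q_1^2.$$

Hence $\eta_N(\mathcal G)\le\ell(a)=-3/4$ for all $N$, although $\zeta^*=0$.

### 2.3 Classical facts

**(F1)** (Müntz, Blaschke; see [3, 8].) Let $\Lambda$ be a set of positive integers with $\sum_{k\in\Lambda}1/k=\infty$. Then $1$ and $t^k$ $(k\in\Lambda)$ span a dense subspace of the continuous functions on $[0,1]$. In particular, if all members of $\Lambda$ are odd, then $t$ is a uniform limit on $[-1,1]$ of linear combinations of $t^k$ $(k\in\Lambda)$. Also, a bounded holomorphic function on $\operatorname{Re}z>0$ that vanishes on $\Lambda$ is zero.

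**(F2)** (Jackson; see [4, Chapter 4].) If $f$ has $r\ge1$ continuous derivatives on $I$ and $p\ge2r$, then some polynomial of degree at most $p$ approximates $f$ on $I$ within $(2\pi/p)^r\max|f^{(r)}|$.

**(F3)** (Berg, Christensen and Ressel [2].) A bounded sequence $(y_\gamma)_{\gamma\in\mathbb Z^n_+}$ with $(y_{\alpha+\beta})_{\alpha,\beta\in\mathbb Z^n_+}\succeq O$ is the moment sequence of a measure on $[-1,1]^n$.

**(F4)** (See [19].) The least eigenvalue of the Hilbert matrix $(1/(i+j+1))_{0\le i,j\le M}$ is at least $e^{-O(M)}$.

An infinite matrix is called positive semidefinite when all its finite principal submatrices are.

## 3 A dual approach: the lower bound

Consider the following problem with quadratic data:

$$P_1:\quad\text{minimize } x_1\ \text{ subject to }\ A(x)=\begin{pmatrix}1+x_1&x_1\\x_1&x_1^2\end{pmatrix}\succeq O,\quad x\in B.$$

Since $\det A=x_1^3$, we have $\zeta^*=0$. The cubic degeneracy is modeled on Stengle's example [17]. The coefficient estimate below follows the method of Clarkson and Erdős [6].

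**Theorem 3.1.** *Let $\mathcal G\subset\mathbb Z^n_+$ and $h_N=\sum_{\alpha\in\mathcal G_N\setminus\{0\}}1/|\alpha|$. For the problem $P_1$,*

$$\eta_N(\mathcal G)\le\lambda_N(\mathcal G)\le-\exp(-12-8h_N).$$

*Proof:* Let $\Lambda=\{k:ke_1\in\mathcal G_N\}$. For $g=\sum_{k\in\Lambda}c_kt^k$, put $\|g\|^2=\int_0^1t^3g^2dt$. By Cauchy's determinant formula, the distance in this norm from $t^k$ to the span of the other monomials is

$$(2k+4)^{-1/2}\prod_{l\in\Lambda\setminus\{k\}}\frac{|l-k|}{l+k+4}.$$

Consider the reciprocals of the factors in the product, each of which exceeds 1. Those with $l\le2k$ multiply to at most $(3k+4)^{2k}/(k!)^2\le e^{6k+8}$. Each one with $l>2k$ is at most $\exp((4k+8)/l)$. Since $\sqrt{2k+4}\le e^{k+1}$, we obtain $|c_k|\le R^{k+1}\|g\|$, where $R=\exp(9+8h_N)$. For $s=1/(8R)$, this gives

$$|g(-s)|\le2R\|g\|.\tag{2}$$

Now suppose that $W\in\Sigma^2(\mathcal G_N)$ and that $x_1-W\bullet A\ge-\epsilon$ on $B$, with $\epsilon\le1$. On the line $x=te_1$,

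$$W\bullet A=\sum_i\left((f_i+tg_i)^2+tf_i^2\right)\quad\text{for some } f_i,g_i\in\mathbb R[\Lambda].$$

For $0\le t\le1$ we have $\sum_it^3g_i^2\le2\,W\bullet A\le4$. Hence $\sum_i\|g_i\|^2\le4$. At $t=-s$, minimizing over the value of $f_i$ shows that the $i$th summand is at least $-s^3g_i(-s)^2/(1-s)$. Therefore (2) yields

$$\epsilon\ge s-2s^3\sum_ig_i(-s)^2\ge s-32R^2s^3=\frac1{16R}\ge\exp(-12-8h_N).\qquad∎$$

## 4 A primal approach: thin moment matrices

Let $0\in\mathcal F\subset\mathbb Z^n_+$. We call a real sequence $(y_\gamma)_{\gamma\in\mathcal F+\mathcal F}$ *admissible on $\mathcal F$* if

$$|y_\gamma|\le1\ \text{ for all }\gamma\qquad\text{and}\qquad(y_{\alpha+\beta})_{\alpha,\beta\in\mathcal F}\succeq O.$$

In this case $y_{\alpha+\beta}=\langle v_\alpha,v_\beta\rangle$ for vectors $v_\alpha$ of norm at most 1 in a real Hilbert space.

### 4.1 Two arithmetic progressions

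In this subsection, all implied constants are absolute, and $M$ is an integer exceeding a sufficiently large absolute constant $M_0$. Put

$$r=M^2,\qquad p=M^7,\qquad D=M^8.$$

We write $X\approx Y$ for $X-Y=O(2^{-r})$.

Let $\chi$ be the convolution of the indicator function of $\{|u|\ge3/(2M)\}$ with $r+1$ copies of the uniform density on the centered interval of length $1/((r+1)M)$. Then $\chi$ has $r$ continuous derivatives, $0\le\chi\le1$, and

$$\chi(u)=0\ \ (|u|\le1/M),\qquad\chi(u)=1\ \ (|u|\ge2/M),\qquad|\chi^{(j)}|\le(4M^3)^j\ \ (j\le r).$$

A product with $\chi$ or $\chi^2$ is taken to be zero for $|u|\le1/M$. Let $\Omega\subset\mathbb C^2$ be the union of the open polydiscs of radius $M^{-4}$ centered at the points $(u,w)\in I^2$ with $|u|\ge1/M$.

**Lemma 4.1.** *Let $\rho$ be a signed measure on $I^2$ of total variation at most $M^{O(M)}$ such that*

$$\int u^iw^jd\rho=O(2^{-D/2})\qquad(0\le i,j\le p).$$

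*Let $g$ be holomorphic on $\Omega$ and real at real points, with $|g|\le M^{O(M)}$. Then $\int\psi(u)g(u,w)\,d\rho\approx0$ for $\psi\in\{\chi,\chi^2\}$.*

*Proof:* Let $F=\psi g$. For $j\le r$, Cauchy's estimate bounds the $j$th derivative of $g$ in either variable, at the centers of the polydiscs, by $j!M^{4j}\sup|g|\le M^{6j}\sup|g|$. By the Leibniz rule, $F$, $\partial_u^rF$ and $\partial_w^rF$ are bounded on $I^2$ by $\Theta=(2M^6)^rM^{O(M)}$.

Let $\Pi$ truncate the Chebyshev expansion on $I$ at degree $p$. Its operator norm for the uniform norm is at most $2p+1$. Applying it in both variables and using (F2), we get

$$|F-\Pi_u\Pi_wF|\le(2p+2)^2(2\pi/p)^r\Theta\le(4\pi/M)^rM^{O(M)}.$$

The absolute values of the coefficients of the $k$th Chebyshev polynomial of $I$ sum to at most $2^k$. So those of $\Pi_u\Pi_wF$ sum to at most $4^{p+2}\Theta=2^{O(p)}$. Hence

$$\Big|\int F\,d\rho\Big|\le(4\pi/M)^rM^{O(M)}+2^{O(p)-D/2}=O(2^{-r}).\qquad∎$$

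Now let $K$ be an integer such that

$$K\ge3\text{ is odd},\qquad 2K(K+2)\le M.\tag{3}$$

Put $L=K+2$, which is coprime to $K$, and define

$$\Gamma(K,M)=\{Ki,\ Li:\ 0\le i\le D\}\subset[0,M^9],\qquad\theta=M^{-1/(4K)}.$$

**Lemma 4.2.** *Let $\mathcal G\subset\mathbb Z_+$ contain $0$ and be closed under doubling. Let $y$ be admissible on $\Gamma(K,M)\cup\mathcal G_M$. Then there are a measure $\nu$ on $I$ and a sequence $y'$ admissible on $\mathcal G_M$ such that*

$$\Big|y_k-\int t^kd\nu-\theta^ky'_k\Big|\le2^{1-M}\qquad(k\in\mathcal G_M+\mathcal G_M).$$

*Proof:* Write $y_{i+j}=\langle v_i,v_j\rangle$ in a finite-dimensional space.

*Step 1: two symmetric operators.* Let $E$ be the span of $v_{Ki}$ $(0\le i<D)$. Let $S_0$ send $v_{Ki}$ to the orthogonal projection of $v_{K(i+1)}$ onto $E$. The identities

$$\langle v_{K(i+1)},v_{Kj}\rangle=\langle v_{Ki},v_{K(j+1)}\rangle\qquad(i,j<D)$$

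show that $S_0$ is a well-defined symmetric operator on $E$. Extend it by zero on $E^\perp$. Then $S_0^iv_0=v_{Ki}$ for $i<D$, and $\|S_0^Dv_0\|\le1$.

Obtain $S$ from $S_0$ by replacing every eigenvalue outside $I$ by zero. The bound on $S_0^Dv_0$ gives $\|S^iv_0-v_{Ki}\|\le2^{i-D}$ for $i<D$. In the same way we obtain a symmetric $T$, with spectrum in $I$, such that $\|T^iv_0-v_{Li}\|\le2^{i-D}$. Thus, for $0\le i,j\le2p$ and $l\in\mathcal G_M$,

$$\langle S^iv_0,T^jv_0\rangle=y_{Ki+Lj}+O(2^{-D/2}),\qquad\langle v_l,S^iv_0\rangle=y_{l+Ki}+O(2^{-D/2}).\tag{4}$$

Define a measure $\mu$ on $I$ and a signed measure $\rho$ on $I^2$ by

$$\int f\,d\mu=\langle f(S)v_0,v_0\rangle,\qquad\int f(u)g(w)\,d\rho=\langle f(S)v_0,g(T)v_0\rangle.$$

This does not require $S$ and $T$ to commute. The signed measure $\rho$ has at most $(D+1)^2$ atoms, each of weight at most 1 in absolute value. Its first marginal is $\mu$.

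*Step 2: comparing the progressions.* Let $s(u)$ be the real $K$th root of $u$. Write an integer $i\in[0,2M]$ as

$$i=Lb+Kc,\qquad 0\le b<K,\quad -L<c\le M.$$

We claim that, for $0\le j\le M$ and $\psi\in\{\chi,\chi^2\}$,

$$\langle T^bv_0,(\psi s^{Kc+j})(S)v_0\rangle\approx\int\psi s^{i+j}d\mu.\tag{5}$$

Put $\xi=s(u)^L$, so that $\xi^K=u^L$. The difference of the two sides of (5) is

$$\int\psi s^{Kc+j}(w^b-\xi^b)\,d\rho=\int\psi g\,d\rho',$$

where

$$\rho'=(w^K-u^L)\rho,\qquad g=s^{Kc+j}\,\frac{\sum_{l=0}^{b-1}w^l\xi^{b-1-l}}{\prod_{\omega^K=1,\ \omega\ne1}(w-\omega\xi)}.$$

By (4), for $0\le k,l\le p$, the $\rho$-integrals of $u^kw^{l+K}$ and $u^{k+L}w^l$ both equal $y_{Kk+Ll+KL}+O(2^{-D/2})$. So $\rho'$ satisfies the assumptions of Lemma 4.1.

On $\Omega$ we have $\operatorname{Re}u\ne0$ and $1/(2M)\le|u|\le3$. Hence $s$ extends holomorphically there, and $|\xi'|=(L/K)|u|^{2/K}\le4$. Since $K$ is odd, each root $\omega\ne1$ has $|\operatorname{Im}\omega|\ge2/K$. At the center of a polydisc, therefore,

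$$|w-\omega\xi|\ge(2/K)M^{-L/K}\ge2M^{-3}.$$

Within the polydisc, $w-\omega\xi$ changes by at most $5M^{-4}$, so its modulus stays above $M^{-3}$. Thus $g$ is holomorphic on $\Omega$ with $|g|\le M^{O(M)}$, and Lemma 4.1 proves (5).

Next let $i\in\mathcal G_M$. Define a signed measure $\rho''$ on $I\times\{0\}$ by

$$\int f(u)\,d\rho''=\langle v_i,S^Lf(S)v_0\rangle-\langle T^bv_0,S^{L+c}f(S)v_0\rangle.$$

Its total variation is at most $2^{O(M)}$. For $f=u^l$ with $l\le p$, both terms on the right equal $y_{i+K(L+l)}+O(2^{-D/2})$ by (4). Applying Lemma 4.1 to $\rho''$ and $g=u^{-L}s^j$, and then using (5), we obtain

$$\langle v_i,(\chi s^j)(S)v_0\rangle\approx\int\chi s^{i+j}d\mu\qquad(i,j\in\mathcal G_M).\tag{6}$$

*Step 3: subtracting a measure.* Let $\nu$ be the image of $(2\chi-\chi^2)\mu$ under $s$. Put

$$z_k=y_k-\int t^kd\nu,\qquad v_i'=v_i-(\chi s^i)(S)v_0.$$

Then $z_0\le1$, and (6) gives

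$$\langle v'_i,v'_j\rangle\approx z_{i+j}\qquad(i,j\in\mathcal G_M).\tag{7}$$

Let $k\in\mathcal G_M+\mathcal G_M$ with $k>M$, and write $k=Lb+Kc$ as in Step 2. By (3), $c\ge k/(2K)$ and $k\ge4K$. From (4), and from (5) with $j=0$,

$$z_k\approx\langle T^bv_0,(1-\chi)^2(S)\,S^cv_0\rangle.$$

Since $1-\chi$ vanishes for $|u|\ge2/M$ and $\|T^bv_0\|\le2$, the right side has modulus at most $2(2/M)^{k/(2K)}$. Also $\theta^{-2M}\le M^M$. Hence

$$\theta^{-k}|z_k|\le2(4/M)^{k/(4K)}+O(M^M2^{-r})\le1.\tag{8}$$

*Step 4: rescaling the remainder.* Let $\epsilon=2^{-M}$ and

$$y'_k=\frac1{1+\epsilon}\Big(\theta^{-k}z_k+\frac\epsilon{k+1}\Big).$$

By (7), the matrix $(\theta^{-i-j}z_{i+j})_{i,j\in\mathcal G_M}$ differs entrywise from a Gram matrix by $O(M^M2^{-M^2})$. By (F4), the added multiple of a principal submatrix of the Hilbert matrix has least eigenvalue at least $e^{-O(M)}$, which absorbs this error. So $(y'_{i+j})_{i,j\in\mathcal G_M}\succeq O$.

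We have $y'_0\le1$. By (8), $y'_{2i}\le1$ for $i\in\mathcal G_M$ with $i>M/2$. If $i\in\mathcal G_M$ and $0<i\le M/2$, then $2i\in\mathcal G_M$, and the minor indexed by $0$ and $2i$ gives $(y'_{2i})^2\le y'_0y'_{4i}$. By downward induction, all diagonal entries are at most 1. Hence $y'$ is admissible on $\mathcal G_M$. Finally,

$$|z_k-\theta^ky'_k|=\theta^k\epsilon\,\Big|y'_k-\frac1{k+1}\Big|\le2\epsilon.\qquad∎$$

### 4.2 A moment theorem

A *scale sequence* is a sequence of pairs $(K_j,M_j)$, each satisfying $M_j>M_0$ and (3), such that

$$M_{j+1}\ge M_j^9,\qquad\sum_j\frac{\log M_j}{K_j}=\infty.\tag{9}$$

Write $\Gamma_j=\Gamma(K_j,M_j)$ and $\theta_j=M_j^{-1/(4K_j)}$. Then $\Gamma_j\subset[0,M_{j+1}]$, and $\prod_{j\ge l}\theta_j=0$ for every $l$.

Let $\Lambda_l$ be the set of odd members of $\bigcup_{j\ge l}\Gamma_j$. The numbers $K_ji$ with $i$ odd and $M_j<i\le M_j^2$ lie in $(M_j,M_{j+1}]$, and their reciprocals sum to at least $(\log M_j)/(4K_j)$. So (F1) applies to every $\Lambda_l$.

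**Theorem 4.3.** *Fix a scale sequence. Suppose that $\mathcal G\subset\mathbb Z^n_+$ is closed under doubling, and that for each $\alpha\in\mathbb Z^n_+$ it contains $\{k\alpha:k\in\Gamma_j\}$ for all sufficiently large $j$. Then, for every $y$ admissible on $\mathcal G$, there is a measure $\mu$ on $[-1,1]^n$ such that*

$$y_\gamma=\int x^\gamma d\mu\qquad(\gamma\in\mathcal G+\mathcal G).$$

*Proof:* First let $n=1$. Take $l$ so large that $\Gamma_j\subset\mathcal G$ for all $j\ge l$. Then take $J$ with $\theta_l\cdots\theta_J\le2^{-M_l}$. Starting from $y^{(J+1)}=y$, apply Lemma 4.2 with $(K_j,M_j)$ to $y^{(j+1)}$, for $j=J,J-1,\dots,l$. This is possible because $\Gamma_j\cup\mathcal G_{M_j}\subset\mathcal G_{M_{j+1}}$. We obtain measures $\nu_j$ and sequences $y^{(j)}$ admissible on $\mathcal G_{M_j}$. For $k\in\mathcal G_{M_l}+\mathcal G_{M_l}$ they satisfy

$$\Big|y_k-\sum_{j=l}^J\int(\theta_{j+1}\cdots\theta_J\,t)^kd\nu_j-(\theta_l\cdots\theta_J)^ky_k^{(l)}\Big|\le\sum_{j\ge l}2^{1-M_j}\le4\cdot2^{-M_l}.$$

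Add the dilated measures in this formula and an atom of weight $y_0^{(l)}$ at the origin. The result is a measure on $I$ whose $k$th moment is within $5\cdot2^{-M_l}$ of $y_k$ for all these $k$. A weak limit point as $l\to\infty$ represents $y$ on $\mathcal G+\mathcal G$. Infinitely many of its even moments are at most 1, so it is supported in $[-1,1]$.

Now let $n$ be arbitrary, and write $y_{\alpha+\beta}=\langle v_\alpha,v_\beta\rangle$. For $\alpha\in\mathbb Z^n_+$, apply the case just proved to the set $\mathcal G(\alpha)=\{k\in\mathbb Z_+:k\alpha\in\mathcal G\}$ and the sequence $(y_{k\alpha})_k$. We obtain a measure $\mu_\alpha$ on $[-1,1]$ of mass at most 1. The assignment $t^k\mapsto v_{k\alpha}$ $(k\in\mathcal G(\alpha))$ preserves inner products, so it extends to a linear contraction $U_\alpha$ defined on $L^2(\mu_\alpha)$.

Let $f_z(t)=\operatorname{sgn}(t)|t|^z$. Extend the maps $U_\alpha$ complex linearly and the inner product complex bilinearly. For any $\alpha,\beta\in\mathbb Z^n_+$, the function

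$$z\mapsto\langle U_\alpha f_z,U_\beta f_z\rangle-\int f_z\,d\mu_{\alpha+\beta}$$

is bounded and holomorphic on $\operatorname{Re}z>0$. If $l$ is large and $z=k\in\Lambda_l$, both terms equal $y_{k(\alpha+\beta)}$. By (F1) the function vanishes identically.

Taking $z=1$, we see that the bounded sequence $\tilde y_\gamma=\int t\,d\mu_\gamma$ satisfies

$$\tilde y_{\alpha+\beta}=\langle U_\alpha f_1,U_\beta f_1\rangle\qquad(\alpha,\beta\in\mathbb Z^n_+).$$

By (F3), $\tilde y$ is the moment sequence of a measure on $[-1,1]^n$. If $\alpha\in\mathcal G$, then $1\in\mathcal G(\alpha)$ and $U_\alpha f_1=v_\alpha$. Hence $\tilde y=y$ on $\mathcal G+\mathcal G$. ∎

## 5 SOS relaxations with thin supports

### 5.1 Construction of the support

A *gauge* is a function $\phi:[1,\infty)\to(0,\infty)$ such that $\phi(N)/\sqrt N$ is nondecreasing and $\phi(N)/N$ is nonincreasing. We consider the condition

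$$\int_1^\infty\frac{\phi(N)}{N^2}\,dN=\infty.\tag{10}$$

Implied constants may now depend on $n$, $\phi$ and $d$.

**Lemma 5.1.** *Let $\phi$ be a gauge satisfying (10). There are a scale sequence, positive integers $R_j\to\infty$ and a set $\mathcal H\subset\mathbb Z^n_+$ with the following properties. The set $\mathcal H$ is closed under doubling, contains $0,e_1,\dots,e_n$, and satisfies $\#\mathcal H_N=O(\phi(N))$. Moreover, put $\mathcal U_j=\{0,\dots,R_j-1\}^n$ and $D_j=M_j^8$. For all $j$, $k\in\{K_j,K_j+2\}$ and $\alpha\in\mathcal U_j\setminus\{0\}$, the set $\mathcal H$ contains*

*(a) the points $ki\alpha+\beta$ with $1\le i\le D_j$ and $\beta\in\mathcal U_j$;*

*(b) the integer points $\beta$ with $k(D_j-1)\alpha\le\beta\le kD_j\alpha+(1,\dots,1)$ componentwise.*

*Proof:* Let $N_t=2^{9^t}$ and $\delta_t=\min\{\phi(N_t)/N_t,\ 9^{-t}\}$. The sequence $\delta_t$ is nonincreasing and tends to zero. The integral in (10) over $[N_t,N_{t+1}]$ is at most $9^{t+1}\phi(N_t)/N_t$. Hence $\sum_t9^t\delta_t=\infty$.

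Group the indices $t\ge1$ by the value of $\lfloor\log_2\delta_t\rfloor$, and keep only the last index of each group. Its term is at least $4/9$ of the sum over the group, so the series still diverges. Next discard the indices with $\delta_t<10^{-t}$, whose terms have a finite sum. The remaining indices $t_1<t_2<\cdots$ satisfy

$$\sum_j9^{t_j}\delta_{t_j}=\infty,\qquad\sum_{i\ge j}\delta_{t_i}\le4\delta_{t_j}.\tag{11}$$

Choose positive integers $R_j\le t_j$ tending to infinity so slowly that $\sum_j9^{t_j}\delta_{t_j}R_j^{-2n}=\infty$. Let $M_j=N_{t_j-1}$, and let $K_j$ be the least odd integer not below $R_j^{2n}/\delta_{t_j}$. Then (9) holds. Since $K_j\le3t_j^{2n}10^{t_j}$, after dropping finitely many $j$ we also have $M_j>M_0$, condition (3), and $((K_j+2)R_j)^n\le M_j$.

Fix $j$. At most $2R_j^{2n}\min\{N/K_j,D_j\}$ points of type (a) have degree at most $N$. There are at most $2R_j^nM_j$ points of type (b), all of degree at least $K_j(D_j-1)$, so the same bound holds for them. As $K_jD_j\le N_{t_j}$, the index $j$ contributes at most

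$$4\delta_{t_j}\min\{N,N_{t_j}\}$$

points of degree at most $N$. By (11), the indices with $N_{t_j}\ge N$ contribute at most $16\phi(N)$ in total. The other indices contribute at most

$$4\sum_{N_{t_j}<N}\phi(N_{t_j})\le4\phi(N)\sum_{N_{t_j}<N}\sqrt{N_{t_j}/N}\le8\phi(N).$$

Add $0,e_1,\dots,e_n$, and let $\mathcal H$ be the closure of the resulting set under doubling. Since $\phi(N/2^i)\le2^{-i/2}\phi(N)$ for $2^i\le N$, the count remains $O(\phi(N))$. ∎

### 5.2 A Positivstellensatz

The next proof follows the separation scheme of [14]. Because $\mathbb R[\mathcal G]$ need not be an algebra, we use Theorem 4.3 in place of the usual multiplication operators.

**Theorem 5.2.** *Let $\mathcal H$ be as in Lemma 5.1, and let $\mathcal G\supset\mathcal H$ be closed under doubling. Suppose that a polynomial $f$ and all entries of $A$ belong to $\mathbb R[\mathcal G+\mathcal G]$. If $f>0$ on $C$, then $f\in Q(\mathcal G)$.*

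*Proof:* Let $V=\mathbb R[\mathcal G+\mathcal G]$, and consider the convex cone $Q=Q(\mathcal G)\cap V$.

*Step 1: $1\pm x^\gamma\in Q$ for all $\gamma\in\mathcal G+\mathcal G$.* Call $\beta\in\mathcal G$ *bounded* if $1-x^{2\beta}\in Q$. If $\beta$ and $\beta'$ are bounded, then

$$2(1\pm x^{\beta+\beta'})=(1-x^{2\beta})+(1-x^{2\beta'})+(x^\beta\pm x^{\beta'})^2\in Q.\tag{12}$$

The point $0$ is bounded, so it suffices to show that each nonzero $\alpha\in\mathcal G$ is bounded. Choose $j$ with $\alpha\in\mathcal U_j$. Write $K=K_j$, $L=K+2$ and $D=D_j$. For $k\in\{K,L\}$, put $g_i=x^{ki\alpha}$.

By Lemma 5.1(b), every integer point $\beta$ between $k(D-1)\alpha$ and $kD\alpha$ satisfies

$$x^{2\beta}-x^{2(\beta+e_l)}=x^{2\beta}(1-x^Tx)+\sum_{l'\ne l}x^{2(\beta+e_{l'})}\in Q\qquad(1\le l\le n).$$

Summing along an increasing lattice path gives $g_{D-1}^2-g_D^2\in Q$. By Lemma 5.1(a) and the identity

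$$g_{i-1}^2-g_i^2=(g_i^2-g_{i+1}^2)+(g_{i-1}-g_{i+1})^2,$$

downward induction gives $g_{i-1}^2-g_i^2\in Q$ for $1\le i\le D$. Hence $Ki\alpha$ and $Li\alpha$ are bounded for $0\le i\le D$.

Take a power of two $2^{l+1}\in[KL,2KL)$. It equals $Lb+Kc$ for some integers $0\le b,c\le D$, so (12) shows that $2^l\alpha$ is bounded. If $\beta\in\mathcal G$ and $2\beta$ is bounded, then (12) for the pair $2\beta,0$ shows that $\beta$ is bounded. Halving $l$ times, we conclude that $\alpha$ is bounded.

*Step 2: separation.* By Step 1, the constant 1 is an algebraic interior point of $Q$ in $V$. Suppose that $f\notin Q$. The Hahn–Banach theorem gives a nonzero linear functional $\ell$ on $V$ with $\ell\ge0$ on $Q$ and $\ell(f)\le0$. By Step 1, $|\ell(x^\gamma)|\le\ell(1)$ for all $\gamma\in\mathcal G+\mathcal G$, so we may assume that $\ell(1)=1$.

The sequence $\ell(x^\gamma)$ is then admissible on $\mathcal G$. By Lemma 5.1(a), Theorem 4.3 applies. Thus $\ell$ is integration against a probability measure $\mu$ on $[-1,1]^n$.

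*Step 3: $\mu$ is supported in $C$.* Let $F$ be either $A$ or the $1\times1$ matrix $1-x^Tx$. Its entries lie in $V$. Take $l$ so large that $\mathcal U_j$ contains all exponents of $F$ for every $j\ge l$, and put

$$\mathcal R=\{k\alpha:\ j\ge l,\ k\in\Gamma_j,\ \alpha\in\mathcal U_j\}\subset\mathcal G.$$

By Lemma 5.1(a), the sum of a nonzero member of $\mathcal R$ and an exponent of $F$ lies in $\mathcal G$. Hence $q^TFq\in V$ for every vector $q$ with entries in $\mathbb R[\mathcal R]$. It follows that $q^TFq\in Q$, and therefore $\int q^TFq\,d\mu\ge0$.

The space $\mathbb R[\mathcal R]$ contains 1. By (F1) with $t=x^\alpha$, its uniform closure on $[-1,1]^n$ contains every monomial, and hence every continuous function. So $\int q^TFq\,d\mu\ge0$ for all continuous vector functions $q$. Taking for $q$ a constant vector times a bump function, we find that $F\succeq O$ on the support of $\mu$.

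Thus $\mu$ is supported in $C$, and $\ell(f)=\int f\,d\mu>0$. This contradicts $\ell(f)\le0$. ∎

### 5.3 The thresholds

**Theorem 5.3.** *Let $\phi$ be a gauge.*

*(a) Let $n\ge1$ and $d\ge2$. A $d$-universal set $\mathcal G\subset\mathbb Z^n_+$ with $\#\mathcal G_N=O(\phi(N))$ exists if and only if (10) holds.*

*(b) A universal set $\mathcal G\subset\mathbb Z_+$ with $\#\mathcal G_N=O(\phi(N))$ exists if and only if (10) holds.*

*(c) Let $n\ge2$. There is a universal set $\mathcal G\subset\mathbb Z^n_+$ with $\#\mathcal G_N=O(N^{n/2})$. Every universal set satisfies $\#\mathcal G_N\ge N^{n/2}/\sqrt{(n+1)!}$ for all positive integers $N$.*

*Proof:* We begin with the lower bounds. If (10) fails and $\#\mathcal G_N=O(\phi(N))$, then

$$\sum_{\alpha\in\mathcal G\setminus\{0\}}\frac1{|\alpha|}\le\int_1^\infty\frac{\#\mathcal G_N}{N^2}\,dN<\infty.$$

By Theorem 3.1, $\mathcal G$ is not even 2-universal. This proves necessity in (a) and (b).

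Next let $\mathcal G$ be universal. Take $A=0$ and $a=x^\gamma$ with $\gamma\ne0$. Some identity (1) must exist, which forces $\gamma\in\mathcal G+\mathcal G+\{0,2e_1,\dots,2e_n\}$. Counting the exponents with $|\gamma|\le N$ gives

$$(n+1)(\#\mathcal G_N)^2\ge\binom{N+n}n-1\ge\frac{N^n}{n!}.$$

We turn to the constructions. Let $\mathcal G$ be as in Theorem 5.2, and suppose that all exponents of $a$ and $A$ lie in $\mathcal G+\mathcal G$. Then $a-\zeta^*+\epsilon\in Q(\mathcal G)$ for every $\epsilon>0$. Each such certificate uses finitely many monomials, so $\eta_N(\mathcal G)\to\zeta^*$.

For (a), take $\mathcal G=\mathcal H\cup\{2^i\gamma:i\ge0,\ |\gamma|\le d\}$. This adds $O(1+\log N)$ points to $\mathcal H_N$.

For (b) and (c), we use the classical thin additive basis of Raikov and Stöhr (see [18]). Let $\mathcal E$ be the set of nonnegative integers whose digits in base 4 are all 0 or 1. Then $\mathcal E+2\mathcal E=\mathbb Z_+$, $4\mathcal E\subset\mathcal E$ and $\#\mathcal E_N=O(\sqrt N)$, where $k\mathcal E$ denotes a dilate. Hence

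$$\mathcal G=\mathcal H\cup\mathcal E^n\cup(2\mathcal E)^n$$

is closed under doubling and satisfies $\mathcal G+\mathcal G=\mathbb Z^n_+$. It is therefore universal, with $\#\mathcal G_N=O(\phi(N)+N^{n/2})$. For $n=1$ this is $O(\phi(N))$. For $n\ge2$, construct $\mathcal H$ from the gauge $\phi(N)=N$ to obtain $O(N^{n/2})$. ∎

## 6 Concluding discussions

We have determined how slowly a fixed support can grow while the convergence theorem of [10] remains valid. Theorem 3.1 applies to the Lagrangian dual, which minimizes over $B$ exactly. Theorem 5.2 applies to the weaker SOS relaxation. For data of degree at most $d\ge2$, the two therefore have the same threshold (10) among gauges, and it depends on neither $n$ nor $m$.

The sets constructed in Theorem 5.3(b) and (c) also strengthen (F3). They satisfy $\mathcal G+\mathcal G=\mathbb Z^n_+$. By Theorem 4.3, a bounded sequence is the moment sequence of a measure on $[-1,1]^n$ as soon as the single principal submatrix of its moment matrix indexed by $\mathcal G$ is positive semidefinite.

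These results do not show that thin supports reach a prescribed accuracy with smaller SDPs. Indeed, if $\#\mathcal G_N=O(N/\log N)$, then Theorem 3.1 bounds the error on $P_1$ below by a negative power of $\log N$. We do not know whether, for $n\ge2$, a universal support of density zero can give a polynomial rate for every problem. We have also characterized growth rates rather than individual sets. Example 2.1 shows that a description of all universal supports must involve arithmetic conditions as well.
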